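\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Vio}{\mathrm{Vio}_T}
\newcommand{\Mov}{\mathrm{Mov}_T}
\newcommand{\Dr}{\mathrm{Drift}_T}

\title{Online Non-convex Optimization with Long-term\\ Non-convex Constraints and Few Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-convex problem, meeting long-term constraints may require mixing decisions that are far apart. Redrawing the decision in every period destroys stability, while redrawing it at $S$ fixed times leaves average errors of order $S^{-1/2}$. We show that, for $I$ bounded constraints, full information and an oblivious adversary, this error can be reduced to $O(\sqrt I/S)$. A Metropolis rule for exchanging a learner's random perturbation follows that learner's cumulative target and constraint values to within $R$, almost surely, with $O(\sqrt I\,T/R)$ expected exchanges in $T$ periods.

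We apply the rule to adversarial Lipschitz targets, with Lipschitz constraints that are either i.i.d.\ and feasible in expectation or satisfied in every period by one mixture of decisions. With two unconstrained oracle calls per period and no Slater condition, the cumulative regret against the best feasible mixture, the cumulative violation and the expected movement are all $\tilde O(\sqrt T)$. For $N\ge I$ decisions and $S$ expected switches, with $\max\{I,\log N\}\le S\le T$, the optimal average error in these two regimes is $(\sqrt I+\log N)/S+\sqrt{(\log N)/T}$, up to factors polylogarithmic in $T$. Outside these regimes, the rate $S^{-1/2}$ can be unavoidable even on a learnable class.
\end{abstract}

\noindent\textbf{Keywords:} Online learning, Long-term constraints, Non-convex optimization, Random perturbation, Switching cost

\section{Introduction}
A learner acts over $T$ periods. In period $t$ it picks $x_t$ from a compact set $\X$, and then observes a target function $f_t$ and constraint functions $c_{1t},\dots,c_{It}$. No convexity is assumed. Pan, Xu and Huang \cite{PXH} study this problem with reference to the hindsight program
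\begin{subequations}\label{P}
\begin{align}
\min_{x\in\X}\quad&\frac1T\sum_{t=1}^Tf_t(x)\\
\text{s.t.}\quad&\frac1T\sum_{t=1}^Tc_{it}(x)\le b_i,\qquad i=1,\dots,I.\label{con}
\end{align}
\end{subequations}
They treat stability of the decisions as the basis of learnability and seek it through random perturbations. A random decision must also have the right \emph{realized} cost. Their algorithm therefore averages the Lagrangian over many perturbed solutions and looks for a single point with that average value. This step needs a connected domain, uses the functions of the current period, and matches only one number. We ask whether it can be done online, for the target and all constraints at once, without losing stability.

The difficulty appears already with two operating modes, each exceeding a different limit, where only an equal mixture meets both limits. A learner that draws a mode once is feasible in expectation and infeasible on every sample path. A learner that redraws in every period is nearly feasible, but changes mode about $T/2$ times. Redrawing at $S$ fixed times gives an average violation of order $S^{-1/2}$. Alternating on a fixed schedule is not safe either, since the functions may vary with the same schedule.

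We work under the following assumptions. The horizon $T$ is known, and $I\ge1$ except in Section~\ref{sec:experts}.

\begin{assumption}\label{A1}
$(\X,\rho)$ is a compact metric space of diameter at most $1$. All $f_t$ and $c_{it}$ take values in $[0,1]$ and are $1$-Lipschitz, and $b_i\in[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
The adversary is oblivious: the sequence of functions is fixed, or random and independent of the learner's randomness.
\end{assumption}

Two instances of Assumption~\ref{A1} will be used.
\begin{itemize}
\item[(E)] $\X\subset\mathbb R^d$ has $\ell_\infty$-diameter $D$, the functions are $G$-Lipschitz in the $\ell_1$-norm with $GD\ge1$, and $\rho(x,x')=\min\{1,G\|x-x'\|_1\}$. Up to normalization, this is the setting of \cite{PXH}.
\item[(F)] $\X$ has $N\ge2$ points and $\rho(x,x')=\mathbf 1\{x\ne x'\}$. All $[0,1]$-valued functions are allowed, and the distance travelled is the number of switches.
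\end{itemize}

\subsection{Prior Work}
Mannor, Tsitsiklis and Yu \cite{MTY} showed that, on arbitrary sequences, the regret against \eqref{P} and the constraint violation cannot both vanish. The $O(T^{-1/9})$ bound stated in \cite{PXH} concerns a different criterion, the error in tracking the Lagrangian value, and is not used here. Castiglioni et al.\ \cite{CCMRG} treat non-convex problems with mixtures of decisions as comparators. For stochastic constraints and a Slater-type condition, they obtain $\tilde O(\sqrt T)$ cumulative regret and violation. In convex problems, such rates hold without Slater's condition for adversarial constraints with an always-feasible comparator \cite{SV} and for stochastic constraints \cite{YLL}. A non-convex problem can be convexified by playing mixtures, but an actual decision must then be drawn from the mixture, and these results do not limit how often it changes.

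Without constraints, Follow-the-Perturbed-Leader learns non-convex Lipschitz losses from an offline oracle \cite{AGH,SN}. On a finite set, lazy algorithms achieve $O(\sqrt{T\log N})$ expected regret and switches \cite{KV,GVW,DLN}. Altschuler and Talwar \cite{AT} used restarts to bound both by $O(\sqrt{T\log N\log(1/\delta)})$ with probability $1-\delta$, for a given $\delta$. They also showed that $S$ switches force cumulative regret of order $T\log N/S$. Lazy sampling preserves marginal distributions, so it controls only expected constraint values. For realized violation against mixtures, the best earlier method that we know is to hold decisions fixed over blocks, as in \cite{ADT}. It gives average error $\tilde O(S^{-1/2})$, or cumulative error $\tilde O(T^{2/3})$ when switches have unit cost.

Our method draws on two other areas. The rule ``advance if accepted, reverse if rejected'' comes from non-reversible Metropolis chains \cite{Gus,DHN}. Keeping a running discrepancy in a fixed distribution is an idea from online vector balancing \cite{LSS}; see also \cite{ALS}. Closest is the work of Smirnov and Vershynin \cite{SmV}, who confine a symmetric random walk to a convex body by discarding steps and bound the number of discards through Fisher information. Lemma~\ref{lem:rate} is an estimate of that kind. These balancing algorithms see a vector before deciding what to do with it. Our learner must decide first, and the vectors depend on its own history. Lemma~\ref{lem:inv}, which resembles Burke's output theorem for queues \cite{Burke}, handles both points.

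\subsection{Main Contributions of the Paper}
\begin{enumerate}
\item \textbf{Algorithm design.} Under Assumptions~\ref{A1} and~\ref{A2}, a learner that redraws its perturbation in every period can be replaced by one that rarely does. The new learner stays within $R$ of an exact copy of the old one, in the target and in every constraint, on every time interval (Theorem~\ref{thm:shadow}).
\item \textbf{Theoretical guarantee.} For stochastic or always-feasible constraints, we obtain an oracle-efficient algorithm whose error decreases like $1/S$, up to logarithms, until it reaches the statistical rate (Theorem~\ref{thm:upper}). On finite sets with $N\ge I$ and $\max\{I,\log N\}\le S\le T$, the bound is optimal up to factors polylogarithmic in $T$ (Theorem~\ref{thm:lower}). The rate $1/S$ does not extend to all learnable classes (Proposition~\ref{pro:hard}).
\item \textbf{Applications.} For any class of oblivious sequences and any benchmark, we bound the gap between a non-convex problem and its convexification under a movement budget (Corollary~\ref{cor:convex}). Without constraints, we improve the bound of \cite{AT} to $O(\sqrt{T\log(N/\delta)})$, with one algorithm for all $\delta$ (Corollary~\ref{cor:experts}).
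\end{enumerate}

\subsection{Outline of the Paper}
Section~\ref{sec:form} defines the performance measures. Section~\ref{sec:alg} states the algorithms and main results, and Section~\ref{sec:analysis} proves the three theorems. Section~\ref{sec:app} gives the applications and Section~\ref{sec:concl} concludes. Proposition~\ref{pro:hard} is proved in the Appendix.

\section{Regret Formulation}\label{sec:form}
Write $g_{it}=c_{it}-b_i$ and $u_t=(f_t,c_{1t},\dots,c_{It})$. A \emph{mixture} is a probability measure $\xi$ on $\X$, and $f_t(\xi)=\int f_t\,d\xi$. The target regret, the constraint violation and the movement are the random variables
\[
\Reg(\xi)=\frac1T\sum_{t=1}^T\big[f_t(x_t)-f_t(\xi)\big],\qquad
\Vio=\max_{i}\Big[\frac1T\sum_{t=1}^Tg_{it}(x_t)\Big]_+,\qquad
\Mov=\sum_{t<T}\rho(x_t,x_{t+1}).
\]
The first two are averages and the third is a total. In view of \cite{MTY}, a regret bound needs a restriction on the constraints. We use the two standard ones, each with its own comparator set $\Xi$. The targets remain adversarial in both.

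\begin{assumption}\label{A3}
One of the following holds.
\begin{itemize}
\item[(a)] The set $\Xi$ of mixtures with $g_{it}(\xi)\le0$ for all $i$ and $t$ is non-empty.
\item[(b)] The vector $(c_{1t},\dots,c_{It})$ has the same law in every period and is independent of the functions of earlier periods, and some mixture is feasible in expectation. Here $\Xi$ consists of the mixtures that are feasible in expectation, together with those that satisfy \eqref{con} on the realized sequence.
\end{itemize}
\end{assumption}

We write $\Reg=\sup_{\xi\in\Xi}\Reg(\xi)$. In case (b), $\Xi$ contains the solution of \eqref{P} whenever there is one. Because of the duality gap, the best mixture can be strictly better than that solution.

Our first result does not need Assumption~\ref{A3}. It applies to every learner of the following form.

\begin{dfn}[Seeded learner]
A seeded learner consists of a probability space $(\Theta,\nu)$ and maps $\phi_t:\Theta\to\X$. The map $\phi_t$ is determined measurably by the functions of periods before $t$ and by seeds $\tilde\theta_1,\dots,\tilde\theta_{t-1}\in\Theta$. In a \emph{standard run}, the seeds are i.i.d.\ with law $\nu$, independently of the functions, and the decisions are $\tilde x_t=\phi_t(\tilde\theta_t)$. The \emph{drift} of the run is
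\[
\Dr=\sum_{t<T}\int\rho\big(\phi_t(\theta),\phi_{t+1}(\theta)\big)\,\nu(d\theta).
\]
\end{dfn}

For a perturbed leader the seed is the perturbation, and the stability estimates of \cite{AGH,SN} bound the drift. The movement of a standard run can be of order $T$ even when its drift is zero.

\section{The Algorithm and Main Results}\label{sec:alg}
Algorithm~\ref{alg:exchange} holds one seed and a balance $w_t\in\mathbb R^{I+1}$. After each period it compares its seed with a fresh one and keeps one of the two. The other seed is passed to the seeded learner, which is only simulated. The comparison uses the probability density
\begin{equation}\label{psi}
\psi(w)=\prod_{i=0}^{I}\frac2R\cos^2\Big(\frac{\pi w_i}{R}\Big)\mathbf 1\{|w_i|\le R/2\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Perturbation exchange}\label{alg:exchange}
\begin{algorithmic}
\STATE Input: a seeded learner and $R>0$. Draw $\theta_1\sim\nu$ and $w_1\sim\psi$ independently.
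\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\phi_t(\theta_t)$, then observe $u_t$.
\STATE Draw a fresh $\theta_t'\sim\nu$ and set $v_t=u_t(x_t)-u_t(\phi_t(\theta'_t))$.
\STATE With probability $\min\{1,\psi(w_t+v_t)/\psi(w_t)\}$, \emph{keep}: $(\theta_{t+1},\tilde\theta_t,w_{t+1})=(\theta_t,\theta_t',w_t+v_t)$.
\STATE Otherwise \emph{exchange}: $(\theta_{t+1},\tilde\theta_t,w_{t+1})=(\theta_t',\theta_t,w_t)$.
\STATE Pass $u_t$ and $\tilde\theta_t$ to the seeded learner, which records $\tilde x_t=\phi_t(\tilde\theta_t)$ and forms $\phi_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:shadow}
Under Assumptions~\ref{A1} and~\ref{A2}, for every seeded learner and every $R>0$, Algorithm~\ref{alg:exchange} has the following properties.
\begin{itemize}
\item[(i)] The simulated sequence $(\tilde\theta_t,\tilde x_t)_{t\le T}$ is a standard run.
\item[(ii)] Almost surely, for every interval $J\subseteq\{1,\dots,T\}$,
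\[
\Big\|\sum_{t\in J}u_t(x_t)-\sum_{t\in J}u_t(\tilde x_t)\Big\|_\infty\le R.
\]
\item[(iii)] The expected number of exchanges is at most $\pi\sqrt{I+1}\,T/R$, and
\[
\E\,\Mov\le\E\,\Dr+\pi\sqrt{I+1}\,T/R.
\]
\end{itemize}
\end{thm}

We apply this to a Lagrangian perturbed leader, Algorithm~\ref{alg:base}. Its seed is a random function $\theta$ on $\X$. The table gives the seed and three constants for each setting. In both, $\X$ has a $1/T$-net of at most $\mathcal N$ points.
\[
\begin{array}{c|c|c|c|c}
&\text{seed}&\alpha&\lambda&\mathcal N\\\hline
\text{(E)}&\theta(x)=\sigma^\top x,\ \ \sigma\sim\mathrm{Exp}(1)^d&dD&125G^2d^2D&\lceil GDdT\rceil^d\\
\text{(F)}&\theta(x)\sim\mathrm{Exp}(1)\text{ independently over }x&1+\log N&1&N
\end{array}
\]
Put $\kappa=\alpha\lambda\ge1$. Given a movement budget $S\ge1$ and $\delta\in(0,1)$, set
\begin{gather*}
\Lambda=\log\frac{3T^2(I+1)\mathcal N}{\delta},\qquad a=\sqrt{\frac{T\Lambda}{2}},\qquad
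\eta=\frac{\min\{S/3,\sqrt{\kappa T}\}}{\lambda T},\\
\beta=\sqrt{\frac{2\log(I+1)}T},\qquad r=\frac{2\alpha}\eta+2\lambda\eta T+6a+4 .
\end{gather*}
We add a dummy constraint $g_{0t}\equiv0$. The multipliers are $Yq_{it}$, and their scale $Y$ doubles whenever the violation within the current phase exceeds $2r$. Minimizers come from an exact offline oracle with measurable tie-breaking.

\begin{algorithm}[ht]
\caption{Lagrangian perturbed leader (a seeded learner)}\label{alg:base}
\begin{algorithmic}
\STATE Set $Y=1$, $F\equiv0$ and $Q_0=\dots=Q_I=0$.
\FOR{$t=1,\dots,T$}
\STATE Define $\phi_t(\theta)\in\arg\min_{x\in\X}\{\eta F(x)-\theta(x)\}$ and $q_{it}=e^{\beta Q_i}/\sum_{j=0}^Ie^{\beta Q_j}$.
\STATE Receive $u_t$ and $\tilde\theta_t$, and set $\tilde x_t=\phi_t(\tilde\theta_t)$.
\STATE Add $\ell_t=\big(f_t+Y\sum_iq_{it}g_{it}\big)/(1+Y)$ to $F$, and add $g_{it}(\tilde x_t)$ to each $Q_i$.
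\STATE If $\max_iQ_i>2r$, end the phase: double $Y$, and reset $F$ and all $Q_i$ to zero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Below, $C$ and $c$ denote positive absolute constants.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{A1}--\ref{A3} hold in setting (E) or (F). Run Algorithm~\ref{alg:exchange} on Algorithm~\ref{alg:base} with $R=3\pi\sqrt{I+1}\,T/S$. This uses two oracle calls per period, and $\E\,\Mov\le S$. With probability at least $1-\delta$,
\[
\Reg\le C\Big(\frac{\sqrt I}S+\varepsilon\Big),\qquad
\Vio\le C\Big(\frac{\sqrt I}S+\varepsilon\log(2+S)\Big),
\qquad\text{where }\ \varepsilon=\frac\kappa S+\sqrt{\frac{\kappa+\Lambda}T}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
In setting (F), let $N\ge I$ and $\max\{I,\log N\}\le S\le T$. Suppose that a learner has $\E\,\Mov\le S$ on every sequence satisfying Assumption~\ref{A3}. Then on some fixed sequence,
\[
\max\{\E\,\Reg,\ \E\,\Vio\}\ge c\bigg(\frac{\sqrt I+\log N}{S}+\sqrt{\frac{\log N}T}\bigg).
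\]
The constraints of this sequence do not change over time, satisfy both cases of Assumption~\ref{A3}, and may be shown to the learner in advance.
\end{thm}

\begin{rem}[Implications]
\emph{(i) Optimality.} With $\delta=1/T$, Theorem~\ref{thm:upper} matches Theorem~\ref{thm:lower} up to factors polylogarithmic in $T$. The term $\sqrt I/S$ carries no logarithm in either bound. Its lower bound uses mixtures as comparators.

\emph{(ii) Movement costs.} Take $S=\sqrt{(\kappa+\sqrt I)T}$. The cumulative regret, the cumulative violation and the expected movement are then all $\tilde O\big(\sqrt{(\kappa+\sqrt I)T}\big)$, compared with order $T^{2/3}$ for blocking.

\emph{(iii) Structure.} Neither connectedness of $\X$ nor Slater's condition is needed, and the oracle solves only unconstrained problems over $\X$.
\end{rem}

Assumption~\ref{A3} cannot be replaced by the assumption that \eqref{P} is learnable at the rate $T^{-1/2}$.

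\begin{pro}\label{pro:hard}
For every $T\ge9$ there is a class of fixed sequences in setting (F), with $N=T^3+1$ and $I=1$, on which \eqref{P} always has a solution $x^*$ and the following hold.
\begin{itemize}
\item[(i)] Some learner has $\Reg(x^*)\le T^{-1/2}$ and $\Vio\le T^{-1/2}$ on the whole class.
\item[(ii)] If $1\le S\le T/9$ and a learner has $\E\,\Mov\le S$ on the class, then $\E[\Reg(x^*)+\Vio]\ge c/\sqrt S-1/T$ on some sequence of the class.
\end{itemize}
\end{pro}

\section{Regret Analysis}\label{sec:analysis}
We first show that the exchange step preserves a product distribution and that exchanges are rare. This proves Theorem~\ref{thm:shadow}. Algorithm~\ref{alg:base} can then be analyzed as if it drew a fresh perturbation in every period. The lower bound comes last.

\subsection{Invariance of the Exchange Step}
Condition on the sequence of functions, as Assumption~\ref{A2} allows. We state the lemma for any probability density $\psi$ on $\mathbb R^m$ and any statistics $U_t:\Theta\to\mathbb R^m$ determined measurably by $\tilde\theta_1,\dots,\tilde\theta_{t-1}$, with $v_t=U_t(\theta_t)-U_t(\theta'_t)$. Algorithm~\ref{alg:exchange} is the case $U_t=u_t\circ\phi_t$.

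\begin{lem}[Invariance]\label{lem:inv}
For every $t\le T+1$, the variables $\tilde\theta_1,\dots,\tilde\theta_{t-1},\theta_t,w_t$ are independent. The seeds have law $\nu$, and $w_t$ has density $\psi$. Moreover, for $t\le T$,
\begin{equation}\label{telescope}
U_t(\theta_t)-U_t(\tilde\theta_t)=w_{t+1}-w_t .
\end{equation}
\end{lem}

\begin{proof}
Both sides of \eqref{telescope} equal $v_t$ after a keep step, and both vanish after an exchange.

The first claim holds for $t=1$. Assume it for $t$ and condition on $\tilde\theta_1,\dots,\tilde\theta_{t-1}$. Then $U_t$ is a fixed function, and $(\theta_t,\theta'_t,w_t)$ has law $\nu\otimes\nu\otimes\psi$. We compute the density of $(\theta_{t+1},\tilde\theta_t,w_{t+1})$ at a point $(\theta,\theta',w)$, with respect to $\nu\otimes\nu\otimes\text{Lebesgue}$. Put $v=U_t(\theta)-U_t(\theta')$.

A keep step reaches this point from $(\theta,\theta',w-v)$. Translation in $w$ preserves the reference measure, so this contributes
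\[
\min\{\psi(w-v),\psi(w)\}.
\]
An exchange reaches it from $(\theta',\theta,w)$, where the proposed increment is $-v$. Swapping the seeds also preserves the reference measure, so this contributes
\[
\psi(w)-\min\{\psi(w),\psi(w-v)\}.
\]
The two contributions add up to $\psi(w)$. Hence the conditional law of $(\theta_{t+1},\tilde\theta_t,w_{t+1})$ is $\nu\otimes\nu\otimes\psi$, whatever the earlier seeds were. This is the claim for $t+1$.
\end{proof}

In particular, the simulated learner receives no information about the seed being held. Its multipliers can react to the simulated violations while remaining independent of that seed.

\subsection{Bounding the Number of Exchanges}
\begin{lem}[Exchange rate]\label{lem:rate}
For the density \eqref{psi} and every $v\in\mathbb R^{I+1}$,
\[
\int\big[\psi(w)-\psi(w+v)\big]_+\,dw\le\frac{\pi\|v\|_2}{R}.
\]
\end{lem}

\begin{proof}
Write $\psi=h^2$, where $h(w)=\prod_ih_0(w_i)$ and $h_0(s)=\sqrt{2/R}\,\cos(\pi s/R)\mathbf 1\{|s|\le R/2\}$. The function $h$ is Lipschitz and compactly supported. Since
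\[
\int h_0^2=1,\qquad\int h_0h_0'=0,\qquad\int(h_0')^2=\frac{\pi^2}{R^2},
\]
we have $\|v^\top\nabla h\|_{L^2}=\pi\|v\|_2/R$. Let $h_v=h(\cdot+v)$. Both $h^2$ and $h_v^2$ are densities, so the integral in the lemma equals
\[
\tfrac12\|h^2-h_v^2\|_{L^1}\le\tfrac12\|h-h_v\|_{L^2}\|h+h_v\|_{L^2}\le\|h-h_v\|_{L^2}\le\|v^\top\nabla h\|_{L^2}.
\]
The last step uses $h_v-h=\int_0^1v^\top\nabla h(\cdot+sv)\,ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Part (i) follows from Lemma~\ref{lem:inv}, which holds conditionally on the functions. For (ii), sum \eqref{telescope} over $J$ and use that every $w_t$ lies in $[-R/2,R/2]^{I+1}$ almost surely.

For (iii), Lemma~\ref{lem:inv} shows that $w_t$ is independent of $v_t$. Given $v_t=v$, the probability of an exchange is therefore the integral in Lemma~\ref{lem:rate}. Since $\|v_t\|_2\le\sqrt{I+1}$, it is at most $\pi\sqrt{I+1}/R$. Next, the triangle inequality through $\phi_t(\theta_{t+1})$ gives
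\[
\rho(x_t,x_{t+1})\le\mathbf 1\{\text{exchange in period }t\}+\rho\big(\phi_t(\theta_{t+1}),\phi_{t+1}(\theta_{t+1})\big).
\]
Given the functions, $\phi_t$ and $\phi_{t+1}$ are determined by $\tilde\theta_1,\dots,\tilde\theta_t$. The seed $\theta_{t+1}$ has law $\nu$ and is independent of these. So the last terms sum, in expectation, to $\E\,\Dr$.
\end{proof}

\subsection{Bounding the Primal Regret}
The next lemma collects known facts about perturbed leaders \cite{KV,SN}.

\begin{lem}\label{lem:ftpl}
In setting (E) or (F), let $\ell_1,\dots,\ell_n$, with $n\le T$, be $1$-Lipschitz for $\rho$. Let $z_k(\theta)$ minimize $\eta\sum_{j<k}\ell_j-\theta$. Then, for every $k\le n$ and every mixture $\xi$,
\[
\int\rho(z_k,z_{k+1})\,d\nu\le\lambda\eta,\qquad
\sum_{k=1}^n\int\ell_k(z_k)\,d\nu\le\sum_{k=1}^n\ell_k(\xi)+\frac\alpha\eta+\lambda\eta T.
\]
\end{lem}

\begin{proof}
In (E), the losses are $G$-Lipschitz in the $\ell_1$-norm, and $\sigma/\eta$ has independent exponential coordinates of rate $\eta$. For this situation, with an exact oracle, Suggala and Netrapalli \cite[proof of Theorem~1]{SN} prove
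\[
\int\|z_k-z_{k+1}\|_1\,d\nu\le125\,\eta Gd^2D.
\]
Multiplying by $G$ gives the first bound.

In (F), fix $x$ and the values of $\theta$ at all other points. Then $z_k=x$ when $\theta(x)$ exceeds a certain threshold. Given this, $\theta(x)$ exceeds the threshold by more than $\eta$ with probability at least $e^{-\eta}\ge1-\eta$. In that case $z_{k+1}=x$, since $\ell_k$ varies by at most $1$ over $\X$.

For the second bound, induction on $n$ gives the be-the-leader inequality
\[
\eta\sum_{k=1}^n\ell_k(z_{k+1})\le\eta\sum_{k=1}^n\ell_k(x)+\max_{\X}\theta-\theta(x)\qquad\text{for all }x\in\X.
\]
In both settings, $\max_\X\theta-\theta(x)$ has expectation at most $\alpha$. Add $\ell_k(z_k)-\ell_k(z_{k+1})\le\rho(z_k,z_{k+1})$ and integrate over $\nu$ and $\xi$.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Consider a standard run of Algorithm~\ref{alg:base} under the assumptions of Theorem~\ref{thm:upper}. With probability at least $1-\delta$, for all intervals $J$ and all $\xi\in\Xi$,
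\begin{align}
\sum_{t\in J}\Big[\ell_t(\tilde x_t)-\int\ell_t(\phi_t)\,d\nu\Big]&\le a,\label{conc1}\\
\sum_{t\in J}\sum_iq_{it}\,g_{it}(\xi)&\le2a+4.\label{conc2}
\end{align}
\end{lem}

\begin{proof}
By the Azuma--Hoeffding inequality, a sum of at most $T$ martingale differences, each with conditional range at most $1$, exceeds $a$ with probability at most $e^{-\Lambda}$. Given the functions, $\ell_t$ and $\phi_t$ depend only on earlier seeds. So this applies to \eqref{conc1}, for each of the at most $T^2$ intervals.

In case (a), the left side of \eqref{conc2} is non-positive. In case (b), put $\bar g_i(x)=\E g_{it}(x)$. The weights $q_{it}$ depend only on earlier functions and seeds, of which the current constraints are independent. The same tail bound therefore applies to
\[
\sum_{t\in J}\sum_iq_{it}\big[g_{it}(x)-\bar g_i(x)\big]
\qquad\text{and}\qquad
\sum_{t=1}^T\big[\bar g_i(x)-g_{it}(x)\big],
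\]
for each $J$, each $i$ and each $x$ in a $1/T$-net. In total there are at most $T^2+T^2\mathcal N+I\mathcal N\le\delta e^{\Lambda}$ sums. Suppose that none exceeds $a$.

By Lipschitz continuity, both displayed sums are at most $a+2$ for all $x\in\X$, and hence for all mixtures. The second sum shows that $\bar g_i(\xi)\le(a+2)/T$ when $\xi$ satisfies \eqref{con}. This also holds when $\xi$ is feasible in expectation. The first sum now gives \eqref{conc2}.
\end{proof}

\subsection{Bounding the Dual Regret and Combining the Phases}
\begin{lem}\label{lem:phases}
On the event of Lemma~\ref{lem:conc}, for all $\xi\in\Xi$ and all $i$,
\[
\sum_{t=1}^T\big[f_t(\tilde x_t)-f_t(\xi)\big]\le r,\qquad
\sum_{t=1}^Tg_{it}(\tilde x_t)\le(2r+1)\big(1+\log_2(1+T/r)\big).
\]
\end{lem}

\begin{proof}
Let $J$ be the set of periods of one phase, with scale $Y\ge1$. Put $V_J=\max_{0\le i\le I}\sum_{t\in J}g_{it}(\tilde x_t)$, which is non-negative because of the dummy constraint. The regret bound for exponential weights with gains in $[-1,1]$ \cite[Theorem~2.2]{CBL} gives
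\[
\sum_{t\in J}\sum_iq_{it}\,g_{it}(\tilde x_t)\ge V_J-\frac{\log(I+1)}\beta-\frac{\beta T}2\ge V_J-2a.
\]
Each $\ell_t$ is $1$-Lipschitz. Lemma~\ref{lem:ftpl} holds for every such sequence, so it holds for the realized one. Together with \eqref{conc1}, it gives
\[
\sum_{t\in J}\big[\ell_t(\tilde x_t)-\ell_t(\xi)\big]\le\frac\alpha\eta+\lambda\eta T+a.
\]
Multiply by $1+Y$, use $1+Y\le2Y$ on the right, and insert the dual bound and \eqref{conc2}. By the definition of $r$,
\begin{equation}\label{phase}
\sum_{t\in J}\big[f_t(\tilde x_t)-f_t(\xi)\big]+YV_J\le Yr .
\end{equation}

Suppose that $K$ phases are completed, with scales $1,2,\dots,2^{K-1}$. A completed phase has $V_J>2r$, so by \eqref{phase} its regret is at most $-Yr$. The remaining phase, possibly empty, has regret at most $2^Kr$. The total regret is thus at most $-(2^K-1)r+2^Kr=r$.

The set $\Xi$ is non-empty, and the regret of the completed phases is at least $-T$. Hence $(2^K-1)r\le T$. Each of the $K+1$ phases adds at most $2r+1$ to any cumulative constraint, which gives the second bound.
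\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The oracle is called for $\phi_t(\theta_t)$ and $\phi_t(\theta'_t)$, and $\tilde x_t$ is one of these two points. The choice of $\eta$ gives
\[
\frac{6T}S\le r\le\frac{6\kappa T}S+4\sqrt{\kappa T}+6a+4\le C\varepsilon T.
\]
By Theorem~\ref{thm:shadow}(i), Lemma~\ref{lem:phases} applies to the simulated run. By Theorem~\ref{thm:shadow}(ii), the actual sums differ from the simulated ones by at most $R\le C\sqrt I\,T/S$. Dividing by $T$ gives the bounds on $\Reg$ and $\Vio$.

On every sample path, a completed phase lasts more than $2r$ periods. So there are at most $T/(2r)\le S/12$ resets. Each reset contributes at most $1$ to the drift, and every other period contributes at most $\lambda\eta$ by Lemma~\ref{lem:ftpl}. Theorem~\ref{thm:shadow}(iii) now gives $\E\,\Mov\le S/12+S/3+S/3\le S$.
\end{proof}

\subsection{The Matching Lower Bound}\label{sec:lower}
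\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to force each of the three terms separately.

\emph{The terms with $\log N$.} These follow from the usual argument without constraints (see \cite{AT}), so let all $g_{it}\equiv0$. We use a standard fact about binomials. There is $c_0\in(0,1]$ such that, for $M\ge\log N$, the minimum of $N\ge2$ independent $\mathrm{Bin}(M,1/2)$ variables has mean at most $M/2-c_0\sqrt{M\log N}$. Taking all target values to be independent fair bits gives $\E\,\Reg\ge c_0\sqrt{(\log N)/T}$.

Now let $M=\lceil4S^2/(c_0^2\log N)\rceil\ge\log N$. If $M>T$, the bound just obtained is already at least $c(\log N)/S$. Otherwise take $M$ blocks of length $L=\lfloor T/M\rfloor$, followed by zero targets. In each block, give each decision an independent fair bit as its constant target value. The first decision of a block has expected target $1/2$, and a block containing a switch saves at most $L$. Hence
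\[
T\,\E\,\Reg\ge L\big(c_0\sqrt{M\log N}-S\big)\ge LS\ge cT(\log N)/S.
\]
In both constructions, some realization of the sequence achieves the bound.

\emph{The term $\sqrt I/S$.} For $I<32$ it is dominated by $C(\log N)/S$. Let $I\ge32$, and let $n$ be the largest power of two with $4n\le I$. Then $n\ge8$ and $n>I/8$. Let $H$ be an $n\times n$ Hadamard matrix whose first row is all ones, and define the seminorm $|z|_H=\max_{i\ge2}|(Hz)_i|\le\|z\|_1$. If $z\ge0$ has at most $n/2$ non-zero entries, then $n\|z\|_2^2\ge2\|z\|_1^2$, and so
\begin{equation}\label{hadamard}
|z|_H^2\ge\frac{n\|z\|_2^2-\|z\|_1^2}{n}\ge\frac{\|z\|_1^2}n .
\end{equation}

The decisions form two groups, $\{\gamma\}\times\{1,\dots,n\}$ for $\gamma=1,2$. Any further decisions are copies of these. For each group $\gamma$, each row $i\ge2$ and each sign, include a constraint with threshold $1/2$ such that $g(\gamma,j)=\pm H_{ij}/2$ and $g=0$ on the other group. Any further constraints have $g\equiv0$. The uniform mixture on either group is feasible. If $z^\gamma(t)$ counts the plays of the decisions in group $\gamma$ up to time $t$, then
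\[
T\,\Vio=\tfrac12\max_\gamma|z^\gamma(T)|_H.
\]

Run the learner with all targets zero. Consider the first $W=\lceil4S/n\rceil$ windows of length $L=\lfloor T/W\rfloor$. Since $W\le5S/n\le T$, we have $L\ge nT/(10S)$. In expectation, at most $2S/n\le W/2$ windows contain $n/2$ or more switches. Every other window $k$ uses at most $n/2$ decisions, so \eqref{hadamard} gives
\[
\sum_\gamma\big|z^\gamma(kL)-z^\gamma((k-1)L)\big|_H\ge L/\sqrt n.
\]
Summing over windows and using the triangle inequality,
\[
2\sum_{k=1}^W\sum_\gamma\E|z^\gamma(kL)|_H\ge\frac{WL}{2\sqrt n}.
\]
Hence $\E|z^\gamma(kL)|_H\ge L/(8\sqrt n)$ for some $k$ and $\gamma$.

Fix this pair, and give group $\gamma$ target value $1$ in all periods after $kL$. The law of the first $kL$ decisions is unchanged. The uniform mixture on the other group has zero cost, so $T\,\Reg$ equals the number of plays of group $\gamma$ after $kL$. Each such play changes $|z^\gamma|_H$ by at most $1$. Therefore $T(\Reg+2\Vio)\ge|z^\gamma(kL)|_H$, and
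\[
\E[\Reg+2\Vio]\ge\frac{\sqrt n}{80S}.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}
\subsection{The Price of Non-convexity for an Arbitrary Benchmark}
Take any class of fixed sequences satisfying Assumption~\ref{A1}. Assign to each sequence any benchmark value $\mathrm{OPT}$, for instance the value of \eqref{P}. Define the error of a run as
\[
\max\Big\{\frac1T\sum_{t=1}^Tf_t(x_t)-\mathrm{OPT},\ \Vio\Big\}.
\]
Let $e(S)$ be the minimax expected error over learners with $\E\,\Mov\le S$ on the class.

In the \emph{convexified} problem, a deterministic learner plays mixtures $p_t$ and incurs $u_t(p_t)$. Its movement is $\sum_{t<T}W_\rho(p_t,p_{t+1})$, where $W_\rho$ is the $1$-Wasserstein distance. Let $e^{\mathrm{mix}}(S)$ be the minimax error of this problem with movement at most $S$.

\begin{cor}\label{cor:convex}
For every such class and benchmark, and every $S>0$,
\[
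e^{\mathrm{mix}}(2S)\le e(2S)\le e^{\mathrm{mix}}(S)+\frac{\pi\sqrt{I+1}}S+\sqrt{\frac{\log(I+2)}{2T}}.
\]
\end{cor}

\begin{proof}
Given a randomized learner, let $p_t$ be the law of $x_t$. It depends only on earlier functions, and $W_\rho(p_t,p_{t+1})\le\E\rho(x_t,x_{t+1})$. The error is convex in the cumulative values, so Jensen's inequality gives the first bound.

Conversely, take a learner for the convexified problem with movement at most $S$. Let the seed be uniform on $[0,1]^T$. Use its first coordinate to draw $\phi_1(\theta)\sim p_1$. Use coordinate $t+1$ to draw $\phi_{t+1}(\theta)$, given $\phi_t(\theta)$, from an optimal coupling of $p_t$ and $p_{t+1}$. This seeded learner has drift at most $S$, and its standard run consists of independent draws $\tilde x_t\sim p_t$.

Each of the $I+1$ coordinates of $\sum_t[u_t(\tilde x_t)-u_t(p_t)]$ is sub-Gaussian with variance proxy $T/4$. The maximum of these coordinates and zero therefore has mean at most $\sqrt{T\log(I+2)/2}$. Apply Theorem~\ref{thm:shadow} with $R=\pi\sqrt{I+1}\,T/S$.
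\end{proof}

The order $\sqrt I/S$ cannot be improved for $32\le I\le S\le T$. On the Hadamard sequences of Section~\ref{sec:lower}, including the one with zero targets, $e(S)\ge c\sqrt I/S$. Yet $e^{\mathrm{mix}}(1)\le1/T$: play the uniform mixture on one group, and move to the other if a cost appears. Without the constraints, one switch would likewise suffice. The cost comes from the combination of non-convexity and long-term constraints.

\subsection{Sub-Gaussian Regret and Switching without Constraints}\label{sec:experts}
The switches of the perturbed leader can themselves be included among the statistics that are balanced.

\begin{cor}\label{cor:experts}
In setting (F) with $I=0$, there is a learner with the following property. For every fixed sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$, its cumulative regret against the best decision and its number of switches are both at most $C\sqrt{T\log(N/\delta)}$.
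\end{cor}

\begin{proof}
Let $\eta=\sqrt{\alpha/T}$, and let $\phi_t(\theta)$ minimize $\eta\sum_{n<t}f_n-\theta$. Run Algorithm~\ref{alg:exchange} with the centered Gaussian density on $\mathbb R^2$ of covariance $T\cdot\mathrm{Id}$, and with the statistics
\[
U_t(\theta)=\big(f_t(\phi_t(\theta)),\ \mathbf 1\{\phi_{t+1}(\theta)\ne\phi_t(\theta)\}\big)\in[0,1]^2.
\]
These are available once $f_t$ has been observed. By Lemma~\ref{lem:inv},
\[
\sum_tU_t(\theta_t)=\sum_tU_t(\tilde\theta_t)+w_{T+1}-w_1.
\]
The sum on the right has independent terms. By Lemma~\ref{lem:ftpl}, its two coordinates have means at most $\min_x\sum_tf_t(x)+2\sqrt{\alpha T}$ and $\sqrt{\alpha T}$. Apply Hoeffding's inequality to this sum and the Gaussian tail bound to $w_1$ and $w_{T+1}$. With probability at least $1-\delta/2$, both coordinates on the left exceed these means by at most $C\sqrt{T\log(2/\delta)}$. This bounds the regret and the number of switches that follow keep steps.

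It remains to count exchanges. Given the past, $w_t$ and $v_t$, an exchange has probability
\[
\chi_t\le\frac{\big[w_t^\top v_t+\|v_t\|_2^2/2\big]_+}{T}\le\frac{\sqrt2\,\|w_t\|_2+1}T .
\]
Put $Z=T^{-1}\sum_t\|w_t\|_2$, so that $\sum_t\chi_t\le\sqrt2Z+1$. Every $w_t$ has the law of $w_1$. Jensen's inequality therefore gives $\E e^{Z^2/(4T)}\le\E e^{\|w_1\|_2^2/(4T)}=2$. So $Z\le2\sqrt{T\log(8/\delta)}$ with probability at least $1-\delta/4$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$ the number of exchanges is at most $\sum_t\chi_t+\sqrt{T\log(4/\delta)/2}$. A union bound completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}
Against an oblivious adversary, a learner can match the realized target and constraint values of continual resampling while rarely changing its perturbation. With $S$ expected exchanges, the additional average error is $O(\sqrt I/S)$. For stochastic or always-feasible constraints, this gives an oracle-efficient method with $\tilde O(\sqrt T)$ cumulative regret, violation and expected movement. On finite sets, in the range of Theorem~\ref{thm:lower}, it determines the trade-off among the three up to factors polylogarithmic in $T$.

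Two questions remain. The factor $\log(2+S)$ in the violation comes from doubling the multipliers, and we do not know whether it is necessary. Also, Theorem~\ref{thm:upper} and Proposition~\ref{pro:hard} show that some learnable classes admit the rate $1/S$ and others do not. For $S\le\sqrt T$, Corollary~\ref{cor:convex} reduces their classification to the convexified problem.

\appendix
\section{A Learnable Class That Needs Many Switches}
We prove Proposition~\ref{pro:hard}. Let $n=T^3$ and $\X=\{0,1,\dots,n\}$. A sequence of the class is given by numbers $z_t\in\{\frac12,\frac32,\dots,n-\frac12\}$. With $s_t(x)=\operatorname{sign}(z_t-x)$, set
\[
f_t(x)=\frac12-\frac{x\,s_t(x)}{2n},\qquad c_{1t}(x)=\frac{1+s_t(x)}2,\qquad b_1=\frac12 .
\]
Thus $g_{1t}=s_t/2$. The decision $n$ is always feasible, and every feasible $x$ has $\sum_tf_t(x)\ge T/2$.

\emph{Part (i).} We use the usual gradient rule for tracking a median. Let $M=\lceil\sqrt T\rceil$ and $Q_1=0$. Play $x_t=\lfloor nQ_t/M\rfloor$ and set $Q_{t+1}=Q_t+s_t(x_t)$. Since $s_t(0)=1$ and $s_t(n)=-1$, the integer $Q_t$ stays in $[0,M]$. Hence $T\,\Vio=Q_{T+1}/2\le\sqrt T$. Also $2\sum_tQ_ts_t(x_t)=Q_{T+1}^2-T\ge-T$, and so
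\[
\sum_tf_t(x_t)\le\frac T2+\frac T{4M}+\frac T{2n}\le\frac T2+\sqrt T .
\]

\emph{Part (ii).} Let $B=\lceil8S\rceil\le T$, and split the periods into $B$ blocks, each of length at least $T/(2B)$. Put $k=\lceil\sqrt{2B}\rceil$ and $h=\lfloor(n-T)/(2k)\rfloor$. Then $k\le\min\{6\sqrt S,T\}$ and $h\ge n/(4k)\ge T$.

Let $Z_0=k,Z_1,\dots,Z_B$ be a simple random walk absorbed at $0$ and $2k$. By Kolmogorov's inequality, it is absorbed by time $B$ with probability at most $B/k^2\le1/2$. For a period $t$ in block $j=j(t)$, set
\[
z_t=hZ_j+t-\tfrac12,\qquad y_t=hZ_j/n\in[0,1].
\]
The $z_t$ are distinct because $h\ge T$. So $\sum_ts_t(x)$ falls from $T$ to $-T$ in steps of at most $2$ as $x$ increases, and it equals $0$ or $-1$ for some $x$. Hence $\sum_tf_t(x^*)\le(T+1)/2$.

Since $|z_t-hZ_j|\le T$, every $x$ satisfies
\begin{equation}\label{lagr}
f_t(x)-\frac12+y_tg_{1t}(x)=\frac{(hZ_j-x)s_t(x)}{2n}\ge\frac{|hZ_j-x|}{2n}-\frac Tn .
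\end{equation}
The process $(y_t)$ is a martingale independent of the learner's randomness, and $g_{1t}(x_t)$ is determined by that randomness and $Z_0,\dots,Z_{j(t)}$. Therefore
\[
\E\sum_ty_tg_{1t}(x_t)=\E\Big[y_T\sum_tg_{1t}(x_t)\Big]\le T\,\E\,\Vio.
\]

The first decision of block $j$ is made before $Z_j$ is revealed. If the walk has not been absorbed, this decision is at distance at least $h$ from $hZ_j$ with probability at least $1/2$. In expectation this happens in at least $B/4$ blocks, while at most $S\le B/8$ blocks contain a switch. Hence
\[
\E\sum_t|hZ_{j(t)}-x_t|\ge\frac B8\cdot\frac T{2B}\cdot h=\frac{Th}{16}.
\]
Summing \eqref{lagr} at $x=x_t$ now gives
\[
T\,\E[\Reg(x^*)+\Vio]\ge\frac{Th}{32n}-\frac{T^2}n-\frac12\ge\frac T{768\sqrt S}-1 .
\]
Some realization of the walk achieves this bound. \qed

\end{document}
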